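# Bias Correction Can Trap Overparametrized Decentralized Matrix Sensing on Slow Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what happens when the decentralized gradient method for low-rank matrix sensing receives the standard bias correction, which turns it into exact diffusion (also called NIDS or D²). We consider slowly mixing networks, nearly isometric measurements, and stepsizes between a large multiple of the spectral gap and a small multiple of its square root. In this regime the correction creates stable oscillations in which the agents never reach consensus. On every connected graph with $m$ agents and generic weights, these trap an open set of states (factors and correction variables) at every width $r^\star\le r\le 2m-2-r^\star$, where $r^\star$ is the true rank. For rank one on generically weighted hypercubes, they are reached from the usual zero correction. At any fixed width and for large $m$, this happens with high probability from Gaussian factors along the signal direction. With exact isometries and $r\ge3$, the uncorrected method solves these same rank-one instances. The proofs identify a phase-averaged loss that the corrected method descends.

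## 1 Introduction

Matrix sensing asks for a positive semidefinite matrix $Z^\star\in\mathbb R^{d\times d}$ of rank $r^\star\ge1$, given linear measurements. In the decentralized problem, the measurements are held by $m\ge2$ agents on a connected undirected graph. Agent $i$ knows a linear map $\mathcal A_i$ and the vector $y_i=\mathcal A_i(Z^\star)$. The Burer–Monteiro formulation [2] of width $r\ge r^\star$ is

$$\min_{V\in\mathbb R^{d\times r}}\ \sum_{i=1}^m f_i(V),\qquad f_i(V)=\tfrac14\|\mathcal A_i(VV^\top)-y_i\|^2. \tag{1}$$

Each agent keeps a factor $U_i$. Write $U=(U_i)_i$ and $F(U)=\sum_i f_i(U_i)$, and let a symmetric stochastic gossip matrix $W$ act on the agent index. Maros and Scutari [1] analyzed a method that, written for the gossiped factors, reads

$$U^{t+1}=W^2\big(U^t-\alpha\nabla F(U^t)\big). \tag{2}$$

They proved recovery guarantees from a small random initialization when $\rho=\|W-\frac1m\mathbf 1\mathbf 1^\top\|_2$ is polynomially small in $m$.

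On slower networks the agents can settle on incompatible factors, since a factor is determined only up to an orthogonal transformation. Two remedies suggest themselves. One is overparametrization, because two extra columns remove the analogous obstruction in synchronization [9, 10]. The other is bias correction:

$$V^t=U^t-\alpha\nabla F(U^t),\qquad U^{t+1}=W^2(V^t+C^t),\qquad C^{t+1}=U^{t+1}-V^t. \tag{3}$$

This is exact diffusion [4–6] with mixing matrix $W^2$. Its *states* are the pairs $(U,C)$ with $\sum_iC_i=0$, and its usual start is $C^0=0$. When $\rho<1$, all its fixed points are consensual. We ask:

> *Do the two remedies work together? That is, do a few extra columns and a bias correction remove the need for a fast network?*

We show that they do not. The correction can cancel the benefit of the extra columns.

### 1.1 Major contributions

The negative results concern nearly isometric measurements and stepsizes $1-\rho\ll\alpha\ll\sqrt{1-\rho}$, made precise in (4).

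- **Traps on every graph.** For generic weights, (3) has an open set of trapped states at every width $r\le2m-2-r^\star$. For rank one the range extends to $r\le 2m-2$ (Theorem 1). The agents may hold identical data.
- **Failure from the usual start.** For rank one on generically weighted hypercubes, traps are reached from $C^0=0$ whenever $r\le m-1$. For fixed $r$ and large $m$, Gaussian factors along the signal direction reach them with high probability (Theorem 2).
- **A separation.** For rank one and exact isometries, the uncorrected method (2) needs only three columns, whatever the size of the network (Proposition 1).

### 1.2 Related works

**Bias-corrected methods.** EXTRA [3], exact diffusion [4], NIDS [5] and D² [6] remove the bias caused by heterogeneous losses. For convex losses, NIDS permits network-independent stepsizes [5]. For nonconvex losses, Alghunaim and Yuan [7] obtain guarantees for exact diffusion at stepsizes of order $1-\rho$. We show that consensus and recovery can already fail at a constant multiple of $1-\rho$. The divergence examples of Hong et al. [8] use local losses without Lipschitz gradients. Here the iterates stay bounded, and all local losses can be equal.

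**Overparametrization and synchronization.** Markdahl et al. [9] and McRae and Boumal [10] show that two extra dimensions suffice for synchronization on spheres and Stiefel manifolds, on every connected graph. Proposition 1 adapts their test directions and serves as a baseline.

**Coupled oscillators.** Averaging is classical [11], and averaged potentials were used for multimode oscillators by Kuramitsu and Takase [12]. The closest stability theorem we know is that of Kolon et al. [13], for planar rotating swarms with all-to-all coupling. We know of no earlier trapping result for general graphs, matrix-valued states, or widths proportional to the number of agents.

## 2 Preliminaries

### 2.1 Notation and basic assumptions

Norms are Euclidean or Frobenius, except for the spectral norm $\|\cdot\|_2$. Set

$$\bar U^t=\frac1m\sum_iU_i^t,\qquad \mathrm{dis}^t=\frac1m\sum_i\|U_i^t-\bar U^t\|^2,\qquad \mathrm{err}^t=\frac1m\sum_i\|U_i^tU_i^{t\top}-Z^\star\|^2 .$$

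We write $\langle\cdot\rangle_T$ for the average over $0\le t<T$.

**Definition 1 (RIP).** A map $\mathcal A$ has the $\gamma$-RIP if $\big|\|\mathcal A(\Delta)\|^2-\|\Delta\|^2\big|\le\gamma\|\Delta\|^2$ for all symmetric $\Delta$ of rank at most $4r$. The *pooled* map is $m^{-1/2}(\mathcal A_1,\dots,\mathcal A_m)$.

An exact isometry gives the loss $f(V)=\frac14\|VV^\top-Z^\star\|^2$.

Let $L$ be a Laplacian of the graph with positive edge weights. Its eigenvalues are $0=\lambda_0<\lambda_1\le\dots\le\lambda_{m-1}$, with orthonormal eigenvectors $\phi_k$ and $\phi_0=\mathbf 1/\sqrt m$. We work in the regime

$$W=I-\epsilon L,\qquad \epsilon/\gamma\le\alpha\le\gamma\sqrt\epsilon, \tag{4}$$

where $\gamma>0$ is small. The interval is nonempty exactly when $\epsilon\le\gamma^4$, and $1-\rho=\epsilon\lambda_1$. Corollary 1 realizes this regime on unweighted graphs.

**Definition 2 (generic weights).** $L$ is *nonresonant* if $\sum_{k\ge1}n_k\sqrt{\lambda_k}\ne0$ for all integer vectors $n$ with $1\le\|n\|_1\le4$. It is *generic* if, in addition, some agent $i$ has $\phi_k(i)\neq0$ for all $k$, and the vectors $(\phi_k(i)^2)_i$, $k\ge1$, are linearly independent.

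A *weighted hypercube* is the graph on $\{0,1\}^p$, with $m=2^p$, whose edges in direction $j$ have a common weight $c_j>0$.

**Lemma 1.** *On every connected graph, $L$ is generic for all weights outside the zero set of a nonzero polynomial. A weighted hypercube is nonresonant for all $(c_j)$ outside such a set.*

In particular, almost all weights qualify, and so do some integer weights.

### 2.2 The phase-averaged loss

Let $\xi=(X_0,X_1,Y_1,\dots,X_{m-1},Y_{m-1})$ be a tuple of $d\times r$ matrices. For phases $\theta\in[0,2\pi)^{m-1}$, define

$$\mathcal U_i(\xi,\theta)=\phi_0(i)X_0+\sum_{k\ge1}\phi_k(i)\,(X_k\cos\theta_k+Y_k\sin\theta_k).$$

Write the eigenvalues of $W$ as $w_k=\cos\omega_k$, with $\omega_k\in[0,\pi/2)$.

**Lemma 2.** *After an invertible, time-dependent linear change of state variables, (3) becomes $U^t=\mathcal U(\xi^t,t\omega)$ and*

$$\xi^{t+1}=w\odot\big(\xi^t-\alpha\,G(\xi^t,t\omega)\big),\qquad G(\xi,\theta)=\nabla_\xi F(\mathcal U(\xi,\theta)), \tag{5}$$

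*where $w\odot$ multiplies mode $k$ by $w_k$. Initially, $X_k^0=\sum_i\phi_k(i)U_i^0$ and $Y_k^0=\cot\omega_k\sum_i\phi_k(i)C_i^0$.*

Under (4), the phases move much faster than $\xi$, and the damping by $w$ is weak. This leads to the *phase-averaged loss*

$$\Phi(\xi)=\mathbb E_\theta\sum_i f\big(\mathcal U_i(\xi,\theta)\big),\qquad\theta\text{ uniform}. \tag{6}$$

## 3 Main results

**Theorem 1.** *Let $L$ be generic. Suppose that $r^\star\le r\le2m-2-r^\star$, or that $r^\star=1$ and $r\le2m-2$. For every $\eta>0$ there are $c,\gamma>0$, depending only on $L,r,\eta$ and the nonzero eigenvalues of $Z^\star$, with the following property.*

*If every $\mathcal A_i$ has the $\gamma$-RIP and (4) holds, then there is a nonempty open set of initial states from which the iterates of (3) are bounded and satisfy*

$$\sup_t\|\bar U^t\|\le\eta,\qquad\liminf_{T\to\infty}\langle\mathrm{dis}\rangle_T\ge c.$$

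*If $r\le2m-3$, they also satisfy $\liminf_T\langle\mathrm{err}\rangle_T\ge c$.*

- **On the error.** The network error used in [1] is the norm of the block matrix $(U_iU_j^\top-Z^\star)_{ij}$. It is at least $m\|\bar U\bar U^\top-Z^\star\|$, so here it never falls below $m(\|Z^\star\|-\eta^2)$. That is essentially the error of the zero estimate.
- **On the samples.** Since $\gamma$ does not depend on $d$, the hypothesis holds with high probability for a number of Gaussian measurements linear in $d$.
- **On the start.** The trapped states have $\|C^0\|=O(\sqrt\epsilon)$, but we do not claim that $C^0=0$ for any of them. The next theorem treats that start.

**Theorem 2.** *Let $Z^\star=zz^\top$ with $\|z\|=1$, let $L$ be a nonresonant weighted hypercube, and let $1\le r\le m-1$ and $\mu,\eta>0$. There is $\gamma>0$, depending only on $L,r,\mu,\eta$, with the following property. Suppose that the pooled map has the $\gamma$-RIP, that (4) holds, and that $C^0=0$. Then the iterates of (3) satisfy*

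$$\limsup_{t\to\infty}\|\bar U^t\|\le\eta,\qquad\limsup_{T\to\infty}\Big|\langle\mathrm{err}\rangle_T-\frac1{2r+1}\Big|\le\eta \tag{7}$$

*(i) for a nonempty open set of initial factors $U^0$;*

*(ii) with probability at least $1-\eta$, if $m\ge m_0(r,\mu,\eta)$ and $U_i^0=zg_i^\top$ with independent $g_i\sim\mathcal N(0,\mu^2I_r)$. Each $U_i^0$ may also be perturbed by any matrix of norm at most $\gamma$.*

The measurements may be split among the agents arbitrarily. In (ii), every agent starts with the correct column space. For $d=1$ this is the i.i.d. Gaussian initialization, at any fixed scale.

**Proposition 1.** *Let $Z^\star=zz^\top$ with $\|z\|=1$, let all $f_i=f$, and let $r\ge3$. Let $W$ be a positive definite gossip matrix of a connected graph, and let $R\ge1$ and $0<\alpha\le1/(8R^2)$. For almost every $U^0$ with $\max_i\|U_i^0\|_2\le R$, the iterates of (2) converge to a common factor of $Z^\star$.*

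Apply this on the invariant subspace $\{U_i=zg_i^\top\}$, which is the case $d=1$. For exact isometries, $r\ge3$, large $m$ and small $\gamma$, we obtain a direct separation. **With the same data, network, stepsize and random start, with high probability (2) recovers $Z^\star$ exactly and (3) oscillates forever.**

For rank one, the mechanism behind Theorem 1 ends exactly where the theorem does. The damping in (5) acts as a ridge penalty on the modes $k\ge1$, and we have the following.

**Proposition 2.** *Let $r^\star=1$, $r\ge2m-1$ and $\nu_k>0$. At every second-order critical point of $\Phi+\sum_{k\ge1}\nu_k(\|X_k\|^2+\|Y_k\|^2)$, all $\mathcal U_i$ equal one constant factor of $Z^\star$.*

Finally, the small parameter $\epsilon$ can come from the topology alone.

**Corollary 1.** *Let $L$ have integer weights $c_{ab}$ and maximum weighted degree $D$. Replace each vertex by a clique of $q\ge D$ agents, and each edge by $c_{ab}$ disjoint perfect matchings. Give every edge of this graph the maximum-degree gossip weight $\epsilon=1/(q+D)$. Then Theorems 1 and 2(i) hold on this network, with their hypotheses imposed on $L$, on $(\alpha,\epsilon)$, and on the pooled maps of the cliques.*

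**Scope.** Theorems 1 and 2 also hold for EXTRA in the form [7, Eq. (6)] with mixing matrix $W^2$ (Appendix E). We do not treat gradient tracking, or stepsizes of order $\sqrt{1-\rho}$ and above. The constant $\gamma$ is not explicit. Proposition 2 is a landscape statement, and we do not prove that (3) converges for $r\ge2m-1$.

### 3.1 Sketch of the proofs

For Theorem 1, we minimize $\Phi$ subject to $X_0=0$. Since $\sum_{k\ge1}\phi_k(i)^2$ does not depend on $i$, the curvature in the consensus mode is a sum of curvatures in the oscillating modes. It is therefore nonnegative. If it vanished, some linear image of $\mathcal U$ would move on a sphere, and on a generic network this requires $2m-2$ dimensions.

For Theorem 2, the modes compete for the $r$ available directions. The oscillating modes with unusually large initial amplitudes occupy all of them before the consensus mode can grow.

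## A Preliminaries: The Phase-Averaged Loss and Its Consequences

### A.1 Proof of Lemma 1

Consider three polynomials in the weights.

- The product of $\sum_kn_k\sqrt{\lambda_k}$ over $1\le\|n\|_1\le4$. It is symmetric and even in each $\sqrt{\lambda_k}$, hence a polynomial in the entries of $L$.
- The determinant $\det[e_1,Le_1,\dots,L^{m-1}e_1]$.
- The Gram determinant of the vectors $\operatorname{diag}(L^j)=\sum_{k\ge1}\lambda_k^j(\phi_k(i)^2)_i$, for $1\le j\le m-1$.

By Vandermonde's formula, all three are nonzero exactly when $L$ is generic with agent $1$ as the distinguished agent. So one example suffices, and it may be supported on a spanning tree.

Build the tree from vertex $1$, attaching one leaf at a time with a sufficiently small weight. The old nonzero eigenpairs change arbitrarily little. One new, arbitrarily small positive eigenvalue appears, and its eigenvector is close to a multiple of $(1,\dots,1,-j)$, where $j$ is the old number of vertices. Nonresonance and the nonvanishing at vertex $1$ persist. The squared eigenvectors stay independent, because in the limit only the new one is nonzero at the new vertex.

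On the hypercube, the nonzero eigenvalues are $2\sum_{j\in S}c_j$ for nonempty $S\subset\{1,\dots,p\}$. If the first polynomial vanished identically, analyticity would make one relation hold identically. Put $c_j=t+\beta_j$, with the subset averages $\beta_S$ all distinct. Then $\sum_Sn_S\sqrt{|S|}\sqrt{t+\beta_S}=0$ for all $t>-\min\{\beta_S:n_S\ne0\}$. At that endpoint exactly one term has an unbounded derivative, a contradiction. ∎

### A.2 Proof of Lemma 2

Let hats denote coefficients in the basis $(\phi_k)$. Then (3) reads

$$\hat U_k^{t+1}=w_k^2(\hat V_k^t+\hat C_k^t),\qquad\hat C_k^{t+1}=w_k^2\hat C_k^t-(1-w_k^2)\hat V_k^t .$$

For $k=0$, we have $\hat C_0^t=0$, and we set $X_0^t=\hat U_0^t$. For $k\ge1$, set $\chi_k=\hat U_k+\iota\cot\omega_k\,\hat C_k$, where $\iota^2=-1$. Substitution gives

$$\chi_k^{t+1}=w_ke^{-\iota\omega_k}\big(\chi_k^t-\alpha\,\widehat{\nabla F(U^t)}_k\big).$$

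Setting $X_k^t+\iota Y_k^t=e^{\iota\omega_kt}\chi_k^t$ yields (5). ∎

### A.3 Averaging and trapping

In this subsection $L$ is nonresonant, (4) holds, and the RIP hypothesis is that of Theorem 1 or, on a hypercube, that of Theorem 2. Put $n=\lceil\sqrt\gamma/\alpha\rceil$ and $\tau=n\alpha$. Since $\alpha\le\gamma^3$, we have $\sqrt\gamma\le\tau\le2\sqrt\gamma$.

**Lemma 3.** *Let $\xi^t$ lie in a fixed ball and let $\gamma$ be small. Then $\xi^{t+j}=\xi^t+O(\tau)$ for $j\le n$, and*

$$\xi^{t+n}=\xi^t-\tau\nabla\Phi(\xi^t)+O(\tau^2). \tag{8}$$

*Up to $O(\tau)$, the means of $\mathrm{err}$ and $\mathrm{dis}$ over these $n$ steps are $\frac4m\Phi(\xi^t)$ and $\frac1{2m}\sum_{k\ge1}(\|X_k^t\|^2+\|Y_k^t\|^2)$. The constants do not depend on $t$ or $d$. All of this remains true if an error $O(\gamma)$ is added to $G$ at each step.*

*Proof.* Under either hypothesis, $\|\mathcal A_i(\Delta)\|^2\le2m\|\Delta\|^2$ on symmetric matrices of rank at most $4r$. So $G$ is bounded and Lipschitz in $\xi$ on balls, uniformly in $d$.

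If $\mathcal A_i$ has the $\gamma$-RIP, polarization gives

$$\|\nabla f_i(V)-\nabla f(V)\|\le\gamma\,\|VV^\top-Z^\star\|\,\|V\|.$$

Hence $\mathbb E_\theta G=\nabla\Phi+O(\gamma)$. On the hypercube, $\phi_k(i)=\pm m^{-1/2}$, and the signs can be absorbed into the phases. The law of $\mathcal U_i$ is then the same for all $i$, so $\mathbb E_\theta G$ depends only on the pooled loss. The same estimate follows.

Each step of (5) moves $\xi$ by $O(\alpha)$. Freezing $\xi$ and dropping the damping over $n$ steps therefore costs $O(\tau^2+n\epsilon)=O(\tau^2)$.

The function $G(\xi,\cdot)$ is a trigonometric polynomial whose frequencies $\ell$ satisfy $\|\ell\|_1\le4$. Since $\omega_k=\sqrt{2\epsilon\lambda_k}\,(1+O(\epsilon))$, nonresonance gives $|\langle\ell,\omega\rangle|\asymp\sqrt\epsilon$ for $\ell\ne0$. Summing geometric series, the nonconstant terms contribute $O(\alpha/\sqrt\epsilon)=O(\tau^2)$. Errors $O(\gamma)$ in $G$ contribute $O(\gamma\tau)$. This proves (8).

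The same argument applies to $\mathrm{err}$ and $\mathrm{dis}$, which are polynomials in $U$ of degree at most four. ∎

Call a nonempty compact set $K$ a *well* if $\Phi$ equals a constant $\Phi_K$ on $K$ and is strictly larger on the rest of some neighborhood. In all our wells, the columns of $X_k$ and $Y_k$ lie in the range of $Z^\star$.

**Lemma 4.** *Let $K$ be a well and $\sigma>0$. There is an open set $\mathcal O\supset K$ with the following properties.*

*(i) For small $\gamma$, an orbit of (5) that enters $\mathcal O$ stays within distance $\sigma$ of $K$ forever.*

*(ii) Let $\mathcal E$ be a compact set from which the flow $\dot\xi=-\nabla\Phi(\xi)$ converges to $K$. For small $\gamma$, every orbit starting within $O(\gamma)$ of $\mathcal E$ enters $\mathcal O$.*

*Proof.* Shrink $\sigma$ if necessary. A polynomial has finitely many critical values. So we can choose $b>0$ such that $(\Phi_K,\Phi_K+2b]$ contains none, and such that $\Phi\ge\Phi_K+2b$ wherever $\sigma/2\le\operatorname{dist}(\cdot,K)\le\sigma$. Let

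$$\mathcal O=\{\operatorname{dist}(\cdot,K)<\sigma/2,\ \ \Phi<\Phi_K+2b\}.$$

Take $\xi^t\in\mathcal O$. The next $n$ iterates are within $\sigma$ of $K$. If $\Phi(\xi^t)\le\Phi_K+b$, then $\Phi$ rises by at most $O(\tau)<b$. Otherwise $\|\nabla\Phi(\xi^t)\|$ is bounded below by compactness, and (8) decreases $\Phi$. In both cases $\xi^{t+n}\in\mathcal O$, which proves (i).

By Gronwall's inequality, (8) tracks the flow to within $O(\tau)$ on bounded time intervals. Compactness of $\mathcal E$ gives (ii).

The thresholds do not depend on $d$. Indeed, the columns of $\xi$ and $Z^\star$ span at most $(2m-1)r+r^\star$ dimensions, and $\Phi$ and $K$ are invariant under orthogonal maps fixing the range of $Z^\star$ pointwise. So only finitely many dimensions need to be considered. ∎

## B Proof of Theorem 1

The proof has three steps.

- **Step 1 (oscillations of constant norm):** they need $2m-2$ dimensions.
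- **Step 2 (curvature in the consensus mode):** it is positive at every minimizer of $\Phi$ on $\{X_0=0\}$.
- **Step 3 (from curvature to trapping):** these minimizers form a well.

Write $\int$ for $\sum_i\mathbb E_\theta$. Let $\mathcal S$ be the span of the $2m-2$ functions $\phi_k(i)\cos\theta_k$ and $\phi_k(i)\sin\theta_k$, $k\ge1$, which we list as $h_1,\dots,h_{2m-2}$. Tuples with $X_0=0$ correspond to matrix functions $\mathcal U$ with entries in $\mathcal S$. Orthogonality of the eigenvector matrix gives

$$\sum_jh_j^2\equiv1-\frac1m. \tag{9}$$

### B.1 Step 1: Oscillations of constant norm

**Lemma 5.** *Let $L$ be generic. If a function $u$ with values in a Euclidean space $E$ has coordinates in $\mathcal S$ and constant nonzero norm, then $\dim E\ge2m-2$.*

*Proof.* Write $u=\sum_k\phi_k(i)(a_k\cos\theta_k+b_k\sin\theta_k)$. Take an agent at which no $\phi_k$ vanishes. The nonconstant Fourier coefficients of $\|u\|^2$ vanish there. Hence $\|a_k\|=\|b_k\|$, and all $2m-2$ vectors are pairwise orthogonal.

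The constant coefficient shows that $\sum_k\phi_k(i)^2\|a_k\|^2$ is the same positive number for every $i$. By (9) and linear independence, all $\|a_k\|$ are equal and positive. ∎

### B.2 Step 2: Curvature in the consensus mode

Since $\Phi$ is coercive, its minimizers on $\{X_0=0\}$ form a nonempty compact set $K$. Let $\Pi$ be the orthogonal projector onto the range of $Z^\star$. We have $f(\Pi V)<f(V)$ unless $V=\Pi V$, so $\mathcal U=\Pi\,\mathcal U$ on $K$.

**Lemma 6.** *Under the assumptions of Theorem 1, the form $H[V]=\int\nabla^2f(\mathcal U)[V,V]$ on $\mathbb R^{d\times r}$ is positive definite at every point of $K$.*

*Proof.* Minimality gives $\int h_j^2\,\nabla^2f(\mathcal U)[V,V]\ge0$ for each $j$. Summing and using (9) gives $H[V]\ge0$.

Suppose that $H[V]=0$ with $\|V\|_2=1$. Then every $h_jV$ is a null vector of the positive semidefinite Hessian of $\Phi$ on $\{X_0=0\}$. Consequently

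$$\int hh'\,\nabla^2f(\mathcal U)V=0\qquad\text{for all }h,h'\in\mathcal S .$$

Now

$$\nabla^2f(\mathcal U)V=\mathcal U\mathcal U^\top V+\mathcal UV^\top\mathcal U+V\mathcal U^\top\mathcal U-Z^\star V .$$

Its entries lie in the span of the products $hh'$, because that span contains the constants by (9). They are also orthogonal to that span, so

$$\nabla^2f(\mathcal U)V\equiv0 . \tag{10}$$

Choose unit vectors $p,q$ with $Vq=p$ and $V^\top p=q$. Put $a=\mathcal U^\top p$ and $b=\mathcal Uq$. Multiplying (10) by $p^\top$ on the left and $q$ on the right yields

$$\|a\|^2+\|b\|^2+b^\top Va\equiv p^\top Z^\star p . \tag{11}$$

The left side is a positive definite quadratic form in $(a,b)$.

*Case 1: $p^\top Z^\star p>0$.* The pair $(a,b)$ lies in $\mathbb R^r\times\operatorname{range}Z^\star$ and satisfies $q^\top a=p^\top b$. Lemma 5, applied with the norm defined by (11), gives $r+r^\star-1\ge2m-2$. This is impossible if $r\le2m-2-r^\star$.

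For $r^\star=1$ we gain one more dimension. Pair (10) with $\mathcal U$, and use the identity $\nabla^2f(\mathcal U)\,\mathcal U=3\nabla f(\mathcal U)+2Z^\star\mathcal U$. This gives

$$3\langle\nabla f(\mathcal U),V\rangle+2h\equiv0,\qquad h=\langle\mathcal U,Z^\star V\rangle\in\mathcal S .$$

First-order optimality gives $\int h\langle\nabla f(\mathcal U),V\rangle=0$, so $h\equiv0$. Since $Z^\star V\ne0$ and $\mathcal U=\Pi\,\mathcal U$, the values of $\mathcal U$ span at most $r-1$ dimensions. The same holds for $(a,b)$. Lemma 5 gives $r\ge2m-1$, a contradiction.

*Case 2: $p^\top Z^\star p=0$.* Then (11) gives $\mathcal Uq\equiv0$. Put $\Delta=\mathcal U\mathcal U^\top-Z^\star$. For every vector $v$,

$$0\le H[vq^\top]=v^\top\Big(\int\Delta\Big)v .$$

First-order optimality gives $\int\langle\Delta,\mathcal U\mathcal U^\top\rangle=0$. Hence $\int\|\Delta\|^2=-\langle\int\Delta,Z^\star\rangle\le0$, and $\Delta\equiv0$. For any nonzero $v\in\operatorname{range}Z^\star$, the function $\mathcal U^\top v$ then has constant nonzero norm and lies in $q^\perp$. Lemma 5 again gives $r\ge2m-1$, a contradiction. ∎

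### B.3 Step 3: From curvature to trapping

Write $\xi=(X_0,\xi')$ and $V=X_0/\sqrt m$. Shifting all phases by $\pi$ changes the sign of the oscillating part. So the terms of odd degree in $V$ integrate to zero, and

$$\Phi(X_0,\xi')=\Phi(0,\xi')+\tfrac12H_{\xi'}[V]+\tfrac m4\|VV^\top\|^2 .$$

By Lemma 6 and compactness, $H_{\xi'}$ is uniformly positive definite near $K$. Thus $K$ is a well.

Apply Lemma 4(i) with a small $\sigma$. By Lemma 2, $\mathcal O$ corresponds to an open set of initial states. From these states $\bar U^t=X_0^t/\sqrt m$ has norm at most $\sigma$ for all $t$.

The origin is not in $K$, because there $H[V]=-m\langle V,Z^\star V\rangle$. So Lemma 3 bounds the mean of $\mathrm{dis}$ from below on every window of $n$ steps.

Finally, $\Phi_K=0$ would force $r\ge2m-2$, by Lemma 5 applied to $\mathcal U^\top v$ for a nonzero $v\in\operatorname{range}Z^\star$. For $r\le2m-3$ we therefore have $\Phi_K>0$, and Lemma 3 bounds the mean of $\mathrm{err}$ from below. ∎

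## C Proof of Theorem 2

On the signal subspace, write $X_k=\sqrt m\,za_k^\top$ and $Y_k=\sqrt m\,zb_k^\top$ with $a_k,b_k\in\mathbb R^r$. Sums over $k$ and $l$ exclude $0$. Absorbing the signs of the $\phi_k(i)$ into the phases gives $\Phi=m\Psi$, where

$$4\Psi=\mathbb E_\theta\Big(\big\|a_0+\textstyle\sum_k(a_k\cos\theta_k+b_k\sin\theta_k)\big\|^2-1\Big)^2 .$$

With $N_k=[a_k\ \ b_k]$, Parseval's identity gives

$$\begin{aligned}4\Psi={}&\Big(\|a_0\|^2+\tfrac12\sum_k\|N_k\|^2-1\Big)^2+\sum_k\Big[\tfrac18\big(\|a_k\|^2-\|b_k\|^2\big)^2+\tfrac12\langle a_k,b_k\rangle^2\Big]\\&+2\sum_k\|N_k^\top a_0\|^2+\sum_{k<l}\|N_k^\top N_l\|^2 .\end{aligned}\tag{12}$$

### C.1 The well and part (i)

Put $s_\star=2/(2r+1)$. Let $K$ consist of the tuples in the signal subspace with the following form, up to shifts of the phases. The consensus mode $a_0$ and all $b_k$ vanish. Exactly $r$ of the $a_k$ are nonzero, and these are orthogonal with $\|a_k\|^2=2s_\star$. On $K$, (12) equals $1/(2r+1)$.

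**Lemma 7.** *$K$ is a well.*

*Proof.* A nonzero component orthogonal to $z$ strictly increases $\Phi$, so we may work in the signal subspace. Consider a tuple near $K$, and let $S$ index its $r$ large modes. Shift phases so that $\langle a_k,b_k\rangle=0$ and $\|b_k\|\le\|a_k\|$ for $k\in S$. Define $A=[a_k]_{k\in S}$, $p_k=\|a_k\|^2/2$, and

$$\zeta=\|a_0\|^2+\tfrac12\sum_{k\in S}\|b_k\|^2+\tfrac12\sum_{k\notin S}\|N_k\|^2 .$$

The second line of (12) is at least $\sum_{k<l\in S}\langle a_k,a_l\rangle^2+2\sigma_{\min}(A)^2\zeta$. Expanding the first line, we obtain

$$\begin{aligned}4\Psi\ge{}&\Big(\sum_{S}p_k-1\Big)^2+\tfrac12\sum_Sp_k^2+\sum_{k<l\in S}\langle a_k,a_l\rangle^2\\&+\Big[2\Big(\sum_Sp_k-1\Big)-\max_Sp_k+2\sigma_{\min}(A)^2\Big]\zeta .\end{aligned}$$

On $K$ the bracket equals $-s_\star-s_\star+4s_\star>0$, so it is positive nearby. The first two terms are strictly convex in $(p_k)$, with minimum $1/(2r+1)$ at $p_k=s_\star$. Hence $4\Psi\ge1/(2r+1)$ near $K$, with equality only on $K$. ∎

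The start $C^0=0$ means $Y^0=0$, with $X^0$ arbitrary. Since $K$ contains such tuples, Lemmas 3 and 4(i) prove part (i).

### C.2 Part (ii)

By symmetry, the flow of $\Phi$ preserves the signal subspace and the condition $b_k=0$. On this set it is the gradient flow of $\Psi$. Put

$$\Gamma=\tfrac12\sum_ka_ka_k^\top,\qquad\Sigma=\Gamma+a_0a_0^\top,\qquad B=(1-\operatorname{tr}\Sigma)I-2\Sigma .$$

Then (12) becomes

$$4\Psi=(\operatorname{tr}\Sigma-1)^2+2\|\Sigma\|^2-2\|a_0\|^4-\tfrac38\sum_k\|a_k\|^4, \tag{13}$$

and the flow is

$$\dot a_0=\big(B+2\|a_0\|^2\big)a_0,\qquad\dot a_k=\big(\tfrac12B+\tfrac38\|a_k\|^2\big)a_k . \tag{14}$$

Its trajectories are bounded, since $\Psi$ is coercive. The initial vectors are independent $\mathcal N(0,\mu^2I/m)$. Consider the event on which

$$\tfrac{\mu^2}4I\preceq\Gamma(0)\preceq\mu^2I,\qquad0<\|a_0(0)\|^2\le\frac Dm,\qquad\min_{\|v\|=1}\max_{k\ge1}\langle a_k(0),v\rangle^2\ge\frac Rm . \tag{15}$$

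Choose $D=D(r,\mu,\eta)$ so that the second condition has probability at least $1-\eta/4$. The constant $R=R(r,\mu,\eta)$ is fixed below. The third condition holds once each of the $r$ unit balls centered at $\sqrt r(\sqrt R+1)e_j$ contains some $\sqrt m\,a_k(0)$. So the first and third conditions have probability tending to one as $m\to\infty$. For large $m$, (15) has probability at least $1-\eta/2$.

#### Phase I: The consensus mode dies out

**Step 1 (bounds on $\Gamma$).** From (14),

$$\dot\Gamma=\tfrac12(B\Gamma+\Gamma B)+\tfrac38\sum_k\|a_k\|^2a_ka_k^\top .$$

Let $T=\operatorname{tr}\Gamma$. Using $\sum_k\|a_k\|^4\le4\|\Gamma\|^2$ and $\|\Gamma\|^2\ge T^2/r$, we get $\dot T\le T-(1+\frac1{2r})T^2$. Hence $T\le s_1:=\max\{1,r\mu^2\}$ always, and $T\le1-\frac1{4r}$ after a time $t_0(r)$.

Let $s=\lambda_{\min}(\Gamma)$, with unit eigenvector $v$, and let $\beta=1-T-2s$. This is the largest eigenvalue of $(1-T)I-2\Gamma$, and it is attained at $v$. At almost every time $\dot s=v^\top\dot\Gamma v$, so

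$$\dot s\ge s\big(\beta-3\|a_0\|^2\big)+\tfrac38\sum_k\langle a_k,v\rangle^4,\qquad\frac d{dt}\log\|a_0\|\le\beta-\|a_0\|^2 . \tag{16}$$

As long as $\|a_0\|^2\le\frac1{24r}$, we have $\dot s\ge-3s_1s$ before $t_0$ and $\dot s\ge s(\frac1{8r}-2s)$ afterwards. Thus $s\ge s_0$, for a constant $s_0=s_0(r,\mu)>0$.

Set $D'=4(s_1/s_0)^2D$ and take $m\ge24rD'$. On the maximal interval $[0,t_1)$ on which $\|a_0\|^2<D'/m$, (16) gives

$$\frac d{dt}\log\frac{\|a_0\|}s\le\frac{2D'}m-\frac3{8s}\sum_k\langle a_k,v\rangle^4 . \tag{17}$$

**Step 2 (a few modes carry most of $\Gamma$).** Let $\dot P=\frac12BP$ with $P(0)=I$, and let $Q(t)=\int_0^tP^\top P$. Solving (14) gives

$$a_k(t)=\varrho_k(t)P(t)a_k(0),\qquad\varrho_k(t)^{-2}=1-\tfrac34\,a_k(0)^\top Q(t)\,a_k(0).$$

Here $\varrho_k=\exp(\frac38\int_0^t\|a_k\|^2)$ is finite, so the right side of the second identity is positive. The third condition in (15) therefore forces

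$$\|Q(t)\|_2\le\frac{4m}{3R}\qquad\text{for all }t .$$

Let $J=\{k\ge1:\|a_k(0)\|^2>R/(2m)\}$. Then $|J|\le4s_1m/R$, and $\varrho_k^2\le2$ for $k\notin J$. Hence $\sum_{k\notin J}\|a_k(t)\|^2\le4s_1\|P(t)\|^2$.

Call $t$ *good* if $4s_1\|P(t)\|^2\le s_0$. Since $\int_0^t\|P\|^2=\operatorname{tr}Q(t)$, the other times have total measure at most $16rs_1m/(3s_0R)$. At a good time $t<t_1$, we have $\sum_{k\in J}\langle a_k,v\rangle^2\ge2s-s_0\ge s$. By Cauchy–Schwarz,

$$\frac3{8s}\sum_k\langle a_k,v\rangle^4\ge\frac{3s}{8|J|}\ge\frac{3s_0R}{32s_1m}.$$

**Step 3 (closing the bound).** Choose $R$ so large that

$$\frac{3s_0R}{32s_1}\ge3D',\qquad2D'\cdot\frac{16rs_1}{3s_0R}\le\log\frac32 .$$

By (17), $\log(\|a_0\|/s)$ decreases at rate at least $D'/m$ at good times. Its total increase at the other times is at most $\log\frac32$. Therefore $\|a_0\|^2\le\frac94(s_1/s_0)^2D/m=\frac9{16}D'/m$ on $[0,t_1)$, which forces $t_1=\infty$. It follows that $a_0\to0$, while $\Gamma\succeq s_0I$ throughout.

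#### Phase II: Convergence to the well

We use two standard facts.

- **(F1)** Bounded gradient-flow trajectories of a real analytic function converge to a critical point. So do bounded gradient descent sequences with constant stepsize that decrease the function by a fixed multiple of the squared gradient norm at each step [14].
- **(F2)** For a $C^1$ self-map of an open set with everywhere invertible Jacobian, the points whose orbits converge to a fixed point with a Jacobian eigenvalue of modulus greater than one form a null set [15].

Apply (F1) to (14), and (F2) to its time-one map. Almost surely on (15), the flow converges to a second-order critical point of (13). By Phase I, this point has $a_0=0$ and $\Gamma\succ0$.

At the limit, $Ba_k=-\frac34\|a_k\|^2a_k$. Suppose that $\langle a_k,a_l\rangle\ne0$ for some $k\ne l$. Since $B$ is symmetric, $\|a_k\|=\|a_l\|$. Replace the pair by

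$$(a_k\cos\vartheta+a_l\sin\vartheta,\ \ a_l\cos\vartheta-a_k\sin\vartheta).$$

This preserves $\Sigma$ and increases $\|a_k\|^4+\|a_l\|^4$ by $2\langle a_k,a_l\rangle^2\sin^22\vartheta$, which contradicts second-order criticality.

So the nonzero $a_k$ are orthogonal, and there are exactly $r$ of them because $\Gamma\succ0$. Criticality now reads $\|a_k\|^2=4(1-T)$, which gives $\|a_k\|^2=2s_\star$. The limit lies in $K$.

Thus the flow converges to $K$ with probability at least $1-\eta/2$. Choose a compact set of such initial points with probability at least $1-\eta$. Lemmas 3 and 4 give (7), including for the perturbed starts. ∎

## D Proofs of Propositions 1 and 2

### D.1 Proof of Proposition 1

If $\|V\|_2\le R$, then $\|V-\alpha\nabla f(V)\|_2\le R-\alpha R^3+\alpha R\le R$. So the convex set $\max_i\|U_i\|_2\le R$ is invariant under (2), as are slightly larger such sets.

In the variables $\tilde U=W^{-1}U$, (2) is gradient descent with unit step on

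$$\alpha F(W\tilde U)+\tfrac12\langle\tilde U,(I-W^2)\tilde U\rangle .$$

Its Jacobian is $W(I-\alpha\nabla^2F)W\succ0$, so each step decreases this function by at least half the squared gradient norm. By (F1) and (F2), almost every orbit converges to a fixed point at which

$$M:=W^2\preceq(I-\alpha\nabla^2F)^{-1}. \tag{18}$$

Pairing the stationarity equation with $(I-zz^\top)\tilde U$ gives a vanishing sum of nonnegative terms, which include $\alpha\|(I-zz^\top)U_iU_i^\top\|^2$. Hence $U_i=zu_i^\top$. Put

$$e_i=1-\|u_i\|^2,\qquad\psi_i=(1+\alpha e_i)u_i,\qquad p_i=\|\psi_i\|^2,\qquad\kappa_i=\frac{\alpha e_i}{1+\alpha e_i}.$$

The fixed-point equation is $u=M\psi$, or equivalently $((I-M)\psi)_i=\kappa_i\psi_i$.

At an agent maximizing $p_i$, we have $\|u_i\|\le\|\psi_i\|$. This gives $e_i\ge0$ and $p_i=(1+\alpha e_i)^2(1-e_i)\le1$. Consequently every agent has $e_i\ge0$ and $0\le1-p_i\le e_i$, with $p_i=1$ only if $e_i=0$.

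On the signal subspace, the $i$th block of $(I-\alpha\nabla^2F)^{-1}-I$ is

$$\big((1+\alpha e_i)I-2\alpha u_iu_i^\top\big)^{-1}-I\ \preceq\ -\kappa_iI+\frac{8\alpha}{3(1+\alpha e_i)}u_iu_i^\top .$$

Test (18) with each of the $r$ columns of $(I-\psi_i\psi_i^\top)_i$ and sum. This gives

$$0\le\tfrac12\sum_{i,j}M_{ij}\|\psi_i\psi_i^\top-\psi_j\psi_j^\top\|^2+\sum_i\kappa_i\Big[\tfrac83(1-p_i)-(r-1)-(1-p_i)^2\Big].$$

For any vectors $a,b$,

$$2\big\langle a-b,\|a\|^2a-\|b\|^2b\big\rangle-\|aa^\top-bb^\top\|^2=\langle a,a-b\rangle^2+\langle b,a-b\rangle^2\ge0 .$$

So the first sum is at most $2\sum_i\kappa_ip_i^2$. With $r\ge3$ we obtain

$$0\le-\sum_i\kappa_i(1-p_i)\big(p_i+\tfrac13\big).$$

Hence all $e_i=0$. Then $u=Mu$, and connectedness gives consensus. ∎

### D.2 Proof of Proposition 2

As in D.1, the components orthogonal to the range of $Z^\star$ vanish at a critical point. The remaining variables form a matrix $\Xi\in\mathbb R^{(2m-1)\times r}$, and the objective is a convex function of $\Xi\Xi^\top$. Let $S$ be the gradient of that convex function, so that $S\Xi=0$.

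We now use the standard rank-deficiency argument (cf. [2]). If $\Xi$ has a nonzero kernel, second-order criticality gives $S\succeq0$. Otherwise $\Xi$ is square and invertible, and $S=0$. In both cases the point is a global minimizer. The minimum is zero, so the modes $k\ge1$ vanish and $X_0/\sqrt m$ is a factor of $Z^\star$. ∎

## E Proof of Corollary 1 and the Extension to EXTRA

The gossip matrix preserves the clique-constant vectors and acts on them as $I-\epsilon L$. It also preserves the vectors with zero mean on every clique. On these it acts as $\epsilon(DI-L')$, where $L'$ is the Laplacian of the matching edges, so its norm there in the maximum norm is at most $D\epsilon$.

On bounded sets, individual gradients and their Lipschitz constants are $O(q)$. Start with $U^0$ and $C^0$ within $\alpha\epsilon$ of their clique means. While the means stay bounded, induction in (3) shows that the deviations of $C^t$ from its clique means are $O(\alpha q)$, and those of $U^t$ are $O(\epsilon^2\alpha q)=O(\alpha\epsilon)$.

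The clique means therefore follow (3) for $L$ and the pooled clique losses, with a gradient error $O(q\alpha\epsilon)=O(\gamma)$. Lemma 3 allows this error, so Lemma 4 keeps the means trapped and bounded. Every agent stays within $O(\alpha\epsilon)$ of its clique mean, and the conclusions carry over. ∎

For $W=I-\epsilon L$, EXTRA in the form [7, Eq. (6)] is (3) with $\nabla F$ replaced by $W^{-2}\nabla F$. This changes $G$ by $O(\epsilon)$, which Lemma 3 also allows.
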